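\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathbb{K}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{defn}[thm]{Definition}
\newdefinition{rk}[thm]{Remark}

\begin{document}
\begin{frontmatter}

\title{Counting the basic frequencies of continuous Koopman eigenfunctions on manifolds and attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Koopman eigenfunctions that are assumed only to be continuous. For a flow or homeomorphism of a compact $m$-dimensional manifold, we prove that at most $m$ eigenfunctions with independent frequencies can be nonzero at a common point. When $l$ such eigenfunctions have no zeros, their phases define a homology fibration over the $l$-torus, so that all joint level sets have the same \v{C}ech cohomology. If, in addition, $l=m$ and the manifold is closed and connected, then it has the homology of the $m$-torus, and it is homeomorphic to the torus provided that its fundamental group is residually finite. For a compact attractor of finite topological dimension $m$ of a semiflow on a manifold or Banach space, we prove that the frequencies of the continuous eigenfunctions without zeros form a free abelian group of rank at most $m$. We also show that every minimal equicontinuous factor of an arbitrary group action on a compact connected $m$-manifold is a homogeneous manifold of dimension at most $m$. None of these results requires differentiability or an invariant measure.
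\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{\label{secBackground}Background and motivation}

Eigenfunctions of the Koopman operator are observables that oscillate at a single frequency, and they provide natural coordinates for the quasiperiodic part of a dynamical system \cite{Mezic05}. In an ergodic system, products of eigenfunctions are again eigenfunctions, so the point spectrum is determined by a set of basic frequencies. Giannakis \cite{Giannakis19} used this structure for dimension reduction and forecasting. His algorithm selects $m$ generating eigenfunctions, where $m$ is the dimension of the state manifold, and obtains the others by multiplication. This rests on the familiar principle that a system with $m$ degrees of freedom has at most $m$ independent frequencies.

For smooth eigenfunctions the principle is elementary. The phases of $l$ eigenfunctions with independent frequencies map the manifold onto the torus $\T^l$, and a smooth map cannot raise dimension. By Sard's theorem and minimality of the rotation, the map is in fact a fiber bundle; see \cite{Das23} for the geometry associated with smooth eigenfunctions. For measurable eigenfunctions the principle is false, as the examples of Anosov and Katok \cite{AnosovKatok70} show.

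Between these two classes lie the continuous eigenfunctions. They can be evaluated on individual data points, and they are a natural setting for kernel methods \cite{DasGiannakis19}. It is argued in \cite[Section~2]{Giannakis19} that continuous eigenfunctions of a smooth flow are automatically smooth. That argument controls only the derivatives along the flow, and the conclusion can fail (Section~\ref{secExamples}). One is therefore left with the question of whether the phases can form a space-filling map onto a torus of higher dimension.

This possibility has to be taken seriously. Arnoux \cite{Arnoux88} found an interval exchange that is semiconjugate to a minimal rotation of $\T^2$ by a Peano curve. Cannon and Thurston \cite{CannonThurston07} found sphere-filling curves that are equivariant under groups of homeomorphisms. Moreover, one-dimensional compact invariant sets of smooth flows can carry any number of independent frequencies.

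The closest general results that we know are of first-homology type. Schwartzman \cite{Schwartzman57} showed that the frequency of a continuous, circle-valued eigenfunction of a flow is determined by its homotopy class. Hauser and J\"ager \cite{HauserJager19} proved that, on a locally connected compact space, the map onto the maximal equicontinuous factor has connected fibers. Edeko \cite{Edeko} bounded the dimension of that factor by the first Betti number, for abelian actions on locally path-connected compact spaces without nonconstant invariant continuous functions. However, the first Betti number is unbounded in every dimension $m\geq2$, and connected fibers do not prevent a map from raising dimension when $m\geq 3$ \cite{Walsh75}. For attractors, a related result in dimension one is that an asymptotically stable minimal set of a flow on a manifold is a periodic orbit \cite{Athanassopoulos07}.

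\subsection{Contributions of this work}

We show that continuity suffices for the dimension bound, and that a homological form of the fiber bundle structure survives as well.
\begin{enumerate}
\item For a flow or homeomorphism of a compact $m$-manifold, the product of any $m+1$ continuous eigenfunctions with independent frequencies vanishes identically (Corollary~\ref{corCount}). Ergodicity is not assumed.
\item If $l$ such eigenfunctions have no zeros, the preimage under their phase map of any small box in $\T^l$ carries the entire homology of the associated $\Z^l$-covering space (Theorem~\ref{thmFibration}). On a closed manifold, the mod~2 \v{C}ech cohomology of every level set obeys Poincar\'e duality in dimension $m-l$.
\item If $l=m$, a closed connected manifold must be a homology torus. It is homeomorphic to $\T^m$ if its fundamental group is residually finite, or if some level set is a single point (Theorem~\ref{thmRigidity}).
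\item On an attractor of finite topological dimension $m$, the frequencies of continuous eigenfunctions without zeros form a free abelian group of rank at most $m$ (Theorem~\ref{thmAttractor}). The ambient space may be infinite-dimensional, and the eigenfunctions need only be defined on the attractor.
\item For an arbitrary group acting on a compact connected $m$-manifold, every minimal equicontinuous factor is a homogeneous space of a compact Lie group and has dimension at most $m$ (Corollary~\ref{corMEF}).
\end{enumerate}

The main idea is a finiteness argument. The dynamics copies a fold of the phase map to a dense set of phases without changing its size, whereas a compact part of a manifold has room for only finitely many homologically independent folds of a given size. We turn this into a statement about nilpotent operators on a finite-dimensional space.

Several ingredients come from elsewhere. The finiteness property is the tameness used in persistent homology \cite{ChazalEtAl16}, the lens-shaped test regions come from microlocal sheaf theory \cite{KashiwaraSchapira90}, and the notion of homology fibration goes back to McDuff and Segal \cite{McDuffSegal76}. The proof for attractors is different. It combines winding rates \cite{Schwartzman57,Fried82}, the polyhedral shape of attractors \cite{GuntherSegal93}, and the study of free abelian covers through supports and valuations \cite{DwyerFried87,BieriGroves84}. We claim no novelty for those tools.

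Section~\ref{secNotation} fixes notation. Sections~\ref{secPhase}, \ref{secAttractor} and~\ref{secGroups} treat phase maps, attractors, and general group actions, respectively. Section~\ref{secExamples} discusses the role of the hypotheses, and Section~\ref{secConclusions} states what remains open. A standard approximation lemma is proved in the Appendix.

\section{\label{secNotation}Notation and basic results from topology}

All spaces are metrizable, and $\dim$ denotes covering dimension. The state space $X$ is a nonempty absolute neighborhood retract (ANR). This class contains topological manifolds, finite polyhedra and Banach spaces, and it is closed under passage to open subsets \cite{Hu65}. We write $H_*$ and $H^*$ for singular homology and cohomology, with integer coefficients unless otherwise indicated. The \v{C}ech cohomology $\check H^*(C)$ of a compact set $C\subset X$ is the direct limit of the cohomology of its open neighborhoods. By the universal coefficient theorem, if homology vanishes in all degrees $j\geq j_0$ over a field of each characteristic, then so does integral homology.

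\begin{lemma}[Polyhedral approximation]\label{lemmaPoly}
Let $V\subset U$ be open subsets of an ANR $X$, and let $D\subset C$ be compact, with $C\subset U$ and $D\subset V$. There are a finite simplicial pair $(P,P_0)$ with $\dim P\leq\dim C$ and maps
\[
(C,D)\xrightarrow{\ r\ }(P,P_0)\xrightarrow{\ s\ }(U,V)
\]
whose composition is homotopic to the inclusion as a map of pairs. The map $r$ and the homotopy extend to a neighborhood of $C$, as maps into $P$ and $U$, respectively.
\end{lemma}

Every homology class is carried by a compact pair. The lemma therefore has the following consequences, over $\Z$ or a field.
\begin{itemize}
\item[(F1)] The image of $H_*(C,D)\to H_*(U,V)$ is finitely generated.
\item[(F2)] $H_j(U,V)=0$ for $j>\dim X$.
\end{itemize}

Let $\Phi_t:X\to X$ be a continuous flow ($t\in\R$), or the iterates of a homeomorphism ($t\in\Z$). An \emph{eigenfunction} with frequency $\omega\in\R$ is a continuous function $z:X\to\mathbb{C}$, not identically zero, such that
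\[
z\circ\Phi_t=e^{2\pi\ii\omega t}z .
\]
We call $\Omega_1,\ldots,\Omega_l$ \emph{independent} if they are linearly independent over $\mathbb{Q}$. In discrete time, we require this of $1,\Omega_1,\ldots,\Omega_l$. In both cases, with $\Omega=(\Omega_1,\ldots,\Omega_l)$, Kronecker's theorem gives that
\begin{equation}\label{eqDense}
\{t\Omega+n \mid t\geq0,\ n\in\Z^l\}\quad\text{is dense in }\R^l .
\end{equation}
The arguments of $l\geq1$ eigenfunctions without zeros define a continuous map
\begin{equation}\label{eqPhase}
\Theta:X\to\T^l=\R^l/\Z^l,\qquad \Theta\circ\Phi_t=\Theta+t\Omega .
\end{equation}
If the frequencies are independent, we call $\Theta$ a \emph{phase map of rank $l$}.

Associated with any continuous map $\Theta:X\to\T^l$ is the covering space
\[
\tilde X=\{(x,y)\in X\times\R^l\mid \Theta(x)=y \bmod \Z^l\},
\]
on which $\Z^l$ acts by translating $y$. We call $\tilde\Theta(x,y)=y$ the \emph{height}, and write $\tilde X_O=\tilde\Theta^{-1}(O)$ for $O\subset\R^l$. A \emph{box} is a product of nonempty bounded open intervals. For a box $O$ with sides shorter than 1, the space $\tilde X_O$ is homeomorphic to the preimage under $\Theta$ of the corresponding box in $\T^l$.

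\begin{defn}[Forward boundedness]
A system is \emph{forward bounded} if $\bigcup_{t\geq0}\Phi_t(C)$ has compact closure for every compact $C\subset X$.
\end{defn}

This condition is automatic when $X$ is compact. Allowing noncompact $X$ will let us treat eigenfunctions with zeros.

\section{\label{secPhase}Phase maps of flows and homeomorphisms}

\subsection{Homology fibration property}

\begin{thm}\label{thmFibration}
Let $\Theta$ be a phase map of rank $l$ for a forward bounded flow or homeomorphism of a locally compact, separable ANR $X$. Then:

(i) For every box $O\subset\R^l$, the inclusion $\tilde X_O\to\tilde X$ induces an isomorphism on homology.

(ii) For every open $O\subset\R^l$, so does the map $\tilde X_O\to O\times\tilde X$, $p\mapsto(\tilde\Theta(p),p)$.

(iii) For every $y\in\R^l$ and every $j$,
\begin{equation}\label{eqThom}
H_{j+l}\bigl(\tilde X,\tilde X\setminus\tilde\Theta^{-1}(y)\bigr)\cong H_j(\tilde X).
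\end{equation}
The same statements hold with coefficients in any field.
\end{thm}

The essential step is the following lemma. We write $y=(y',y_l)\in\R^{l-1}\times\R$.

\begin{lemma}\label{lemmaLens}
Under the assumptions of Theorem~\ref{thmFibration}, let $\psi:\R^{l-1}\to[0,\infty)$ be Lipschitz and compactly supported (a constant if $l=1$). For $b\in\R$, set
\[
U_b=\{y_l<b+\psi(y')\},\qquad V_b=\{y_l<b\}.
\]
Then $H_*(\tilde X_{U_b},\tilde X_{V_b})=0$.
\end{lemma}

\begin{proof}
It suffices to work over a field. Put $E_b=H_*(\tilde X_{U_b},\tilde X_{V_b})$. Singular chains have compact support, so every element of $E_b$ comes from $E_{b-\delta}$ for some $\delta>0$. It is therefore enough to prove, for all $b$ and $\delta>0$, that every $\alpha\in E_b$ maps to zero in $E_{b+\delta}$.

\emph{Step 1: commuting nilpotent operators.} Let $\Lambda$ be a Lipschitz constant for $\psi$, and consider the open convex cone $\Gamma=\{u \mid u_l<-\Lambda|u'|\}$. For $u\in\Gamma$,
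\begin{equation}\label{eqStrict}
\overline{U_b}+u\subset U_b,\qquad \overline{V_b}+u\subset V_b .
\end{equation}
The homeomorphisms $(x,y)\mapsto(\Phi_t x,\,y+t\Omega+n)$ of $\tilde X$ commute with one another. Let $\mathcal S$ be the set of those with $t\geq0$ whose displacement $t\Omega+n$ lies in $\Gamma$. This set is closed under composition, and by~\eqref{eqDense} it has elements of arbitrarily small displacement.

By~\eqref{eqStrict}, each $\Psi\in\mathcal S$ induces a linear map $\Psi_*:E_b\to E_b$. This map is nilpotent: if $\Psi$ has displacement $u$, then $U_b+ku\subset V_b$ as soon as $k|u_l|>\max\psi$.

\emph{Step 2: a finite-dimensional invariant subspace.} Represent $\alpha$ by a relative cycle, project its support to $X$, and let $K$ be the closure of the forward orbit of that projection. Then $K$ is compact. Let $\tilde K$ be its preimage in $\tilde X$. Fix $\Psi_0\in\mathcal S$ with displacement $v$ satisfying $(1+\Lambda)|v|<\delta/2$, and define
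\[
W=\operatorname{span}\bigl(\{\Psi_{0*}\alpha\}\cup\{\Psi_{0*}\Psi_*\alpha\mid\Psi\in\mathcal S\}\bigr)\subset E_b .
\]
By commutativity, $W$ is invariant under $\mathcal S$. All of its elements come from $H_*(C,D)$, where
\[
C=\tilde K\cap\tilde\Theta^{-1}(\overline{U_b}+v),\qquad D=\tilde K\cap\tilde\Theta^{-1}(\overline{V_b}+v).
\]
The set $\overline{U_b}\setminus\overline{V_b}$ is bounded. By excision, $H_*(C,D)$ is thus unchanged if we restrict both sets to heights in a sufficiently large closed ball. The restricted pair is compact, and by~\eqref{eqStrict} it lies in the open pair $(\tilde X_{U_b},\tilde X_{V_b})$. Hence $N=\dim W$ is finite by (F1).

\emph{Step 3: conclusion.} A nilpotent operator on an $N$-dimensional space has vanishing $N$th power. Therefore,
\[
(\Psi^N\Psi_0)_*\alpha=0\qquad\text{for every }\Psi\in\mathcal S .
\]
Since $N$ does not depend on $\Psi$, we can choose $\Psi$ so that the displacement $w$ of $\Psi^N\Psi_0$ satisfies $(1+\Lambda)|w|<\delta$. Then $U_b-w\subset U_{b+\delta}$ and $V_b-w\subset V_{b+\delta}$, so the inverse of $\Psi^N\Psi_0$ induces a map $E_b\to E_{b+\delta}$. Its composition with $(\Psi^N\Psi_0)_*$ is the map induced by inclusion, which consequently annihilates $\alpha$.
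\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmFibration}]
(i) Let $Q\subset\R^{l-1}$ be a box, let $a<b<b'$, and put $O=Q\times(a,b)$ and $O'=Q\times(a,b')$. Define
\[
\psi_k(y')=\min\{b'-b,\ k\operatorname{dist}(y',\R^{l-1}\setminus Q)\},\qquad
O_k=\{y'\in Q,\ a<y_l<b+\psi_k(y')\},
\]
with $\psi_k=b'-b$ if $l=1$. For $\psi=\psi_k$ we have $U_b=O_k\cup V_b$ and $O_k\cap V_b=O$. Excision and Lemma~\ref{lemmaLens} give $H_*(\tilde X_{O_k},\tilde X_O)=0$. The open sets $O_k$ increase to $O'$, so $H_*(\tilde X_{O'},\tilde X_O)=0$.

The same argument applies to each of the $2l$ faces of a box. Hence every inclusion of boxes induces an isomorphism, and (i) follows by exhausting $\R^l$ with boxes.

(ii) For a box, this is (i). The intersection of two boxes is a box or is empty. The Mayer--Vietoris sequence and the five lemma therefore give the claim for finite unions of boxes, by induction on their number. A direct limit gives it for all open sets.

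(iii) Apply (ii) to $\R^l$ and $\R^l\setminus\{y\}$. By the five lemma, the left side of~\eqref{eqThom} is isomorphic to $H_{j+l}((\R^l,\R^l\setminus\{y\})\times\tilde X)$, which is $H_j(\tilde X)$ by the K\"unneth formula.
\end{proof}

\subsection{Number of basic frequencies and structure of the level sets}

\begin{cor}\label{corCount}
Consider a forward bounded flow or homeomorphism of a locally compact, separable ANR $X$; for example, any flow or homeomorphism of a compact manifold. If eigenfunctions $z_1,\ldots,z_l$ have independent frequencies and are all nonzero at some point, then $l\leq\dim X$.
\end{cor}

\begin{proof}
The function $f=|z_1\cdots z_l|$ is continuous and invariant, so $X'=\{f>0\}$ is a nonempty invariant open set. A compact subset of $X'$ lies in a closed invariant set $\{f\geq c\}$ with $c>0$. Hence the system on $X'$ is forward bounded. Apply~\eqref{eqThom} to $X'$ with $j=0$. The right side is nonzero, so $l\leq\dim X$ by (F2).
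\end{proof}

\begin{cor}\label{corFibers}
Let $\Theta$ be a phase map of rank $l$ on a compact ANR $X$. Then $H_*(\tilde X)$ is finitely generated, and every level set $F=\Theta^{-1}(\theta)$ satisfies $\check H^*(F)\cong H^*(\tilde X)$, over $\Z$ or any field. If $X$ is a closed $m$-manifold, then also
\[
\dim\check H^j(F;\Z/2)=\dim\check H^{m-l-j}(F;\Z/2)\qquad\text{for all }j .
\]
In particular, $\check H^{m-l}(F;\Z/2)\neq0$.
\end{cor}

\begin{proof}
The map $\tilde\Theta$ is proper. By Theorem~\ref{thmFibration}(i), all homology of $\tilde X$ comes from a compact subset, so it is finitely generated by (F1). Identify $F$ with $\tilde\Theta^{-1}(y)$ for a lift $y$ of $\theta$. The sets $\tilde X_O$, with $O$ a box containing $y$, form a neighborhood basis of $F$. Taking the direct limit of their cohomology gives $\check H^*(F)\cong H^*(\tilde X)$. On a manifold, Poincar\'e--Lefschetz duality \cite[VIII.7]{Dold80} and~\eqref{eqThom} give, over $\Z/2$,
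\[
\check H^j(F)\cong H_{m-j}(\tilde X,\tilde X\setminus F)\cong H_{m-l-j}(\tilde X).
\]
The dual of the last space is $\check H^{m-l-j}(F)$.
\end{proof}

\subsection{Rigidity}

Recall that a group is residually finite if its normal subgroups of finite index have trivial intersection. We use the known fact that a closed manifold homotopy equivalent to $\T^m$ is homeomorphic to $\T^m$; see \cite{Luck10} and the references there.

\begin{thm}\label{thmRigidity}
Let $\Theta$ be a phase map of rank $l$ for a flow or homeomorphism of a closed, connected $m$-manifold $M$.

(i) If $l=m$, then $\Theta$ lifts to a map from $M$ to a finite cover of $\T^m$ which induces an isomorphism on integral homology.

(ii) If $l=m$ and $\pi_1(M)$ is residually finite, then $M$ is homeomorphic to $\T^m$.

(iii) If some level set of $\Theta$ is a single point, then $l=m$ and $M$ is homeomorphic to $\T^m$.
\end{thm}

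\begin{proof}
(i) By~\eqref{eqThom} and (F2), $H_j(\tilde M)=0$ for $j>0$. By Corollary~\ref{corFibers}, $\tilde M$ has finitely many components, so $L=\Theta_*\pi_1(M)$ has finite index in $\Z^m$. A component of $\tilde M$ is an acyclic covering space of $M$ with deck group $L$. The Cartan--Leray spectral sequence then shows that the lift $M\to\R^m/L$ is a homology isomorphism.

Let $N=\ker\Theta_*$, which is the fundamental group of a component of $\tilde M$. If $N$ is trivial, that component is simply connected and acyclic, hence contractible, and $M$ is homotopy equivalent to $\T^m$. In (ii) and (iii) it thus suffices to show that $l=m$ and $N$ is trivial.

(ii) Let $G\subset\pi_1(M)$ be a normal subgroup of finite index, and $M'\to M$ the corresponding cover. A flow lifts to $M'$. Some positive power of a homeomorphism lifts as well, because $\pi_1(M)$ has finitely many subgroups of each finite index. In either case, $\Theta$ pulls back to a phase map of rank $m$ on $M'$.

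By the proof of (i), the covering space of $M$ with fundamental group $N\cap G$ is acyclic. The finite group $N/(N\cap G)$ acts freely on it. If this group were nontrivial, it would contain a subgroup $\Z/p$. The quotient by that subgroup would be an $m$-manifold with the homology of the group $\Z/p$, which is nonzero in every odd degree. This is impossible, so $N\subset G$. Residual finiteness now implies that $N$ is trivial.

(iii) Corollary~\ref{corFibers} shows that $l=m$ and that $\tilde M$ is connected. Let $\Theta^{-1}(\theta)$ be a point. There is a box $O$ about $\theta$ whose preimage lies in a coordinate ball of $M$. The translates $O+t\Omega$ cover $\T^m$, and each $\Theta^{-1}(O+t\Omega)=\Phi_t(\Theta^{-1}(O))$ lies in a simply connected open set. Thus the universal covering of $M$ is trivial over the preimage of every sufficiently small box.

These preimages are nonempty and connected by Theorem~\ref{thmFibration}(i). Their sets of sheets therefore restrict bijectively from larger to smaller boxes, and define a covering of $\T^m$ whose pullback is the universal covering of $M$. It follows that $N$ acts trivially on a fiber of the universal covering, so $N$ is trivial.
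\end{proof}

\begin{rk}[Unconditional cases]
Fundamental groups of closed manifolds of dimension at most three are residually finite \cite{AschenbrennerEtAl15}, so the extra assumption in (ii) is automatic there. Part (iii), together with Corollary~\ref{corMEF} ahead, shows that tori are the only closed connected manifolds carrying an almost automorphic minimal flow or homeomorphism, that is, one whose maximal equicontinuous factor has a one-point fiber.
\end{rk}

For a flow, one eigenfunction of nonzero frequency without zeros already gives a cross-section \cite{Schwartzman57}. A homeomorphism offers no direction along which to move a level set, but Theorem~\ref{thmFibration} still yields a fibering criterion.

\begin{cor}
Let $M$ be a closed, connected, smooth manifold which is either orientable of dimension 3, or of dimension at least 6 with $\pi_1(M)\cong\Z$. Then $M$ admits a homeomorphism having an irrational circle rotation as a factor if and only if $M$ fibers over the circle.
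\end{cor}

\begin{proof}
If $M$ fibers, take the suspension flow at an irrational time. Conversely, let $\Theta$ be the factor map. By Corollary~\ref{corFibers}, $H_*(\tilde M)$ is finitely generated, and in particular the class of $\Theta$ in $H^1(M)$ is nonzero. As in the proof of Theorem~\ref{thmRigidity}(ii), the same finiteness holds after passing to any finite normal cover of $M$.

In dimension 3, this says that the twisted Alexander polynomial of the class is nonzero for every finite quotient of $\pi_1(M)$. Such a class is fibered \cite{FriedlVidussi13}. In the second case, the universal cover has finitely generated homology, and hence finitely generated homotopy groups. This is the hypothesis of the Browder--Levine fibering theorem \cite{BrowderLevine66}.
\end{proof}

\section{\label{secAttractor}Frequencies on attractors}

\subsection{Mean frequencies}

An attractor need not be an ANR, and its eigenfunctions are not given on its basin, so Section~\ref{secPhase} does not apply to it. In this section, $\Phi_t$, $t\geq0$, is a jointly continuous semiflow on an ANR $X$, which need not be locally compact.

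\begin{defn}[Attractor]
A nonempty compact set $A$ with $\Phi_t(A)=A$ for all $t\geq0$ is an \emph{attractor} if it has an open neighborhood $U$ with the following property: every neighborhood of $A$ contains $\Phi_t(U)$ for all sufficiently large $t$.
\end{defn}

Given a continuous map $\Theta:A\to\T^l$, let $w_t(x)\in\R^l$ be the displacement of a lift of the path $\tau\mapsto\Theta(\Phi_\tau x)$, $0\leq\tau\leq t$. Since $w_{t+t'}=w_t+w_{t'}\circ\Phi_t$, the limit
\[
\varepsilon(\Theta,\Omega)=\lim_{t\to\infty}\frac1t\max_{x\in A}|w_t(x)-t\Omega|
\]
exists for every $\Omega\in\R^l$ by subadditivity. We call $\omega\in\R$ a \emph{mean frequency} of $A$ if $\varepsilon(\Theta,\omega)=0$ for some $\Theta:A\to\T$. The mean frequencies form a group. It contains the frequencies of all eigenfunctions on $A$ without zeros, but it can be larger. For instance, every time change of a minimal linear flow on $\T^m$ by a positive continuous function is uniquely ergodic and has $m$ independent mean frequencies, even if it is mixing.

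\begin{thm}\label{thmAttractor}
Let $A$ be an attractor with $\dim A=m<\infty$.

(i) Its mean frequencies form a free abelian group of rank at most $m$. Hence so do the frequencies of its eigenfunctions without zeros.

(ii) If $A$ is connected and has $m$ independent mean frequencies, then $\check H^*(A)\cong H^*(\T^m)$ as rings.

(iii) If $X=\R^n$ with $n\geq1$, the rank is also at most $n-1$.
\end{thm}

If $A$ has a dense orbit, for example if it is the support of an ergodic measure, every continuous invariant function on $A$ is constant. Eigenfunctions then have constant modulus, and are determined by their frequencies up to a scalar. In that case, (i) says that there are $l\leq m$ eigenfunctions $\zeta_1,\ldots,\zeta_l$ such that every eigenfunction is a multiple of some $\zeta_1^{k_1}\cdots\zeta_l^{k_l}$ with $k\in\Z^l$. Thus $m$ generators, as used in \cite{Giannakis19}, always suffice for the continuous eigenfunctions, whatever the remainder of the spectrum.

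\subsection{A dichotomy for the covering space}

Fix a continuous map $\Theta:A\to\T^l$, and extend it continuously to an open set $U'$ with $A\subset U'\subset U$. Let
\[
B=\{x\mid\Phi_tx\in U'\text{ for all }t\geq0\}.
\]
By attraction, the condition needs to be checked only on a fixed compact time interval. So $B$ is an open, forward invariant neighborhood of $A$. Neighborhoods of this type form a basis, and each inclusion between two of them is a homotopy equivalence, with homotopy inverse $\Phi_t$ for large $t$. Therefore,
\begin{equation}\label{eqShape}
\check H^*(A)\cong H^*(B).
\end{equation}

Lemma~\ref{lemmaPoly} provides a finite complex $P$ with $\dim P\leq m$, a neighborhood $B_0\subset B$ of $A$, and maps $r:B_0\to P$ and $s:P\to B$ with $sr$ homotopic to the inclusion. Let $\tilde B$, $\tilde B_0$ and $\tilde P$ be the $\Z^l$-coverings defined by $\Theta$ and $\Theta s$. Lifting the homotopy and the semiflow gives equivariant maps $\tilde r$, $\tilde s$ and $\tilde\Phi_t$ with
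\begin{equation}\label{eqDomination}
\tilde s\,\tilde r\,\tilde\Phi_t\simeq\mathrm{id}_{\tilde B}\quad\text{equivariantly, for all large }t .
\end{equation}
The map $\tilde s$ preserves heights. After shrinking $B_0$, we may assume that $\tilde r$ changes heights by a bounded amount.

\begin{prop}\label{propDichotomy}
Let $\K$ be an algebraically closed field, and put $\mathcal H=H_*(\tilde B;\K)$.

(i) If $\dim_\K\mathcal H=\infty$, there are a nonzero $k\in\Z^l$ and a constant $C$, depending only on the $\K[\Z^l]$-module $\mathcal H$, such that
\begin{equation}\label{eqResonance}
|k\cdot\Omega|\leq C\,\varepsilon(\Theta,\Omega)\qquad\text{for all }\Omega\in\R^l .
\end{equation}

(ii) If $\dim_\K\mathcal H<\infty$, and $q$ is the highest degree in which $\mathcal H$ is nonzero, then $H_{l+q}(B;\chi)\neq0$ for some rank-one local system $\chi$. Moreover, $l+q\leq m$.
\end{prop}

\begin{proof}
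(i) Write $R=\K[\Z^l]=\K[x_1^{\pm1},\ldots,x_l^{\pm1}]$, where the monomial $x^n$ acts as translation by $n$. By~\eqref{eqDomination}, the map $\tilde s_*:H_*(\tilde P;\K)\to\mathcal H$ is onto, so $\mathcal H$ is a finitely generated $R$-module. As it is infinite-dimensional over $\K$, the zero set of its annihilator in $(\K^\times)^l$ has positive dimension. It therefore contains an irreducible curve $Z$.

The coordinates $x_i$ are nonzero rational functions on the smooth projective model of $Z$, and they are not all constant. For a point $p$ of that model, let $k_p\in\Z^l$ be the vector of their orders of vanishing at $p$. Only finitely many $k_p$ are nonzero, and at least one is. Since principal divisors have degree zero,
\begin{equation}\label{eqBalance}
\sum_pk_p=0 .
\end{equation}

Now fix $\Omega$ and $\eta>\varepsilon(\Theta,\Omega)$. Choose $\tau>0$ such that $|w_\tau-\tau\Omega|<\eta\tau$ on $A$, and hence on a neighborhood of $A$. Orbits from the compact set $s(P)$ remain in that neighborhood after a fixed time. Dividing $[0,t]$ into a bounded initial interval and intervals of length $\tau$, we obtain
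\[
|w_t-t\Omega|\leq\eta t+O(1)\quad\text{on }s(P).
\]

For large $t$, consider $\tilde r\tilde\Phi_t\tilde s:\tilde P\to\tilde P$. Replace the underlying map of $P$ by a simplicial approximation defined on a subdivision. This makes it cellular, and moves each image point within one simplex, so it changes heights by an amount bounded independently of $t$. The cellular chains of $\tilde P$ form a free $R$-module of finite rank, with a basis given by one fixed lift of each simplex. The induced chain map is a matrix $G_t$ over $R$, and every monomial $x^n$ occurring in it satisfies
\begin{equation}\label{eqMonomials}
|n-t\Omega|\leq\eta t+O(1).
\end{equation}

By~\eqref{eqDomination}, $\tilde s_*G_t=\tilde s_*$ on homology. The Cayley--Hamilton theorem then shows that $\det(I-G_t)$ annihilates $\mathcal H$, so this determinant vanishes identically on $Z$.

Suppose that $k_p\cdot\Omega>\eta|k_p|$ for some $p$. For large $t$, \eqref{eqMonomials} gives $k_p\cdot n>0$ for every monomial in $G_t$. All entries of $G_t$ then vanish at $p$, and $\det(I-G_t)$ takes the value 1 there, a contradiction. Letting $\eta$ decrease to $\varepsilon(\Theta,\Omega)$, we conclude that $k_p\cdot\Omega\leq\varepsilon(\Theta,\Omega)|k_p|$ for all $p$. Together with~\eqref{eqBalance}, this proves~\eqref{eqResonance}, with $k$ any nonzero $k_p$ and $C=\sum_p|k_p|$.

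(ii) The group $\Z^l$ has a common eigenvector in the finite-dimensional space $H_q(\tilde B;\K)$. Hence there is a character $\chi:\Z^l\to\K^\times$ such that $H_q(\tilde B;\K)\otimes\chi$ has a nonzero invariant vector. Consider the Cartan--Leray spectral sequence
\[
E^2_{ij}=H_i\bigl(\Z^l;H_j(\tilde B;\K)\otimes\chi\bigr)\ \Longrightarrow\ H_{i+j}(B;\chi).
\]
It is supported in $0\leq i\leq l$, $0\leq j\leq q$. The corner term $E^2_{lq}$ is the space of invariant vectors, so it is nonzero, and no differential enters or leaves it. Thus $H_{l+q}(B;\chi)\neq0$. By~\eqref{eqDomination}, this group is a quotient of $H_{l+q}(P;\chi)$, and so $l+q\leq\dim P\leq m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmAttractor}]
(i) Homotopic maps $A\to\T$ have displacements $w_t$ that differ by an amount bounded in $t$. The group of mean frequencies is therefore a quotient of a subgroup of $\check H^1(A)$, the group of homotopy classes of such maps. By~\eqref{eqShape} and~\eqref{eqDomination}, $\check H^1(A)$ embeds in $H^1(P)$. So the mean frequencies form a finitely generated subgroup of $\R$, which is free.

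Let $\Omega_1,\ldots,\Omega_l$ be independent mean frequencies, and combine the corresponding maps into $\Theta:A\to\T^l$. Then $\varepsilon(\Theta,\Omega)=0$, and~\eqref{eqResonance} would contradict independence. Hence the second case of Proposition~\ref{propDichotomy} holds for every $\K$, and $l\leq m$.

(ii) We may assume $m\geq1$. If $l=m$, then $q=0$ for every $\K$. Thus $\tilde B$ has finitely many components, each acyclic over $\Z$. Also, $B$ is connected, because every orbit in it enters the component that contains $A$. As in Theorem~\ref{thmRigidity}(i), $\Theta$ lifts to a homology isomorphism from $B$ to an $m$-torus. The claim follows from~\eqref{eqShape}.

(iii) An open subset of $\R^n$ has no homology in degrees at least $n$, with any local coefficients. Proposition~\ref{propDichotomy}(ii) then gives $l\leq n-1$.
\end{proof}

\begin{rk}[Resonances forced by topology]
Take $A=X$ to be a closed $m$-manifold, and let $l>m$. Then the first case of Proposition~\ref{propDichotomy} must hold, and $k$ and $C$ depend only on the manifold and the homotopy class of $\Theta$. They are the same for all flows. In particular, suppose that smooth functions $z_j$ without zeros, with phases in that class, satisfy $|v(z_j)-2\pi\ii\Omega_jz_j|\leq2\pi\eta|z_j|$ for a smooth vector field $v$. Then $|k\cdot\Omega|\leq C\sqrt l\,\eta$. In this sense the bound persists for approximate eigenfunctions.
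\end{rk}

\section{\label{secGroups}Equicontinuous factors of general group actions}

For a noncommutative group, homogeneous spaces take the place of the torus of phases. The proof of Lemma~\ref{lemmaLens} used commutativity, but on a compact space that step can be replaced by an inequality between ranks.

We use the following result \cite[Propositions~5.1.1 and~5.4.5]{KashiwaraSchapira90}. Let $\mathcal F$ be a bounded complex of sheaves of vector spaces on a smooth manifold. Suppose that $(R\Gamma_{\{\varphi\geq0\}}\mathcal F)_y=0$ whenever $\varphi$ is a $C^1$ function near a point $y$ with $\varphi(y)=0$ and $d\varphi(y)\neq0$. Then the cohomology sheaves of $\mathcal F$ are locally constant.

\begin{thm}\label{thmGroups}
Let a group $G$ act by homeomorphisms on a compact ANR $X$ of dimension $m<\infty$. Let a Lie group $L$ act smoothly and transitively on a connected manifold $Y$, and let $G$ act on $Y$ through a homomorphism $G\to L$ with dense image. If $\Theta:X\to Y$ is continuous and equivariant, then for every field $\K$ the sheaves $R^j\Theta_*\K$ are locally constant of finite rank. In particular, all fibers have the same finite-dimensional \v{C}ech cohomology. Moreover, $\dim Y\leq m$.
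\end{thm}

\begin{proof}
The image of $\Theta$ is closed and invariant under a dense subgroup of $L$, so $\Theta$ is onto. We verify the criterion above for $\mathcal F=R\Theta_*\K$.

Given $\varphi$ and $y$, choose $\xi$ in the Lie algebra of $L$ whose vector field increases $\varphi$ at $y$. Flowing out from $\{\varphi=0\}$ gives coordinates $(y',t)$ centered at $y$, in which $\exp(\sigma\xi)$ is the translation $t\mapsto t+\sigma$ and $\varphi$ has the sign of $t$. Take $\delta>0$ so small that the chart contains $\{|y'|,|t|\leq20\delta\}$. For $|s|\leq\delta$ and $-8\delta\leq c<s$, define the open pair $\mathcal P(s,c)=(U,V)$ by
\[
U=\{t>c,\ |y'|+t<\delta+s\},\qquad V=U\cap\{t<s\}.
\]
Let $E_s$ be the homology over $\K$ of its preimage under $\Theta$. By excision, $E_s$ does not depend on $c$.

For an interval $I=[s,s']\subset[-\delta,\delta]$ of positive length, let $\rho(I)$ be the rank of the map $E_s\to E_{s'}$ induced by inclusion. If $c'<c$, the closure of $\mathcal P(s,c)$ is a compact pair in $\mathcal P(s',c')$, so $\rho(I)$ is finite by (F1). Also, $\rho(I)=0$ when $|I|\geq\delta$, since the first set of $\mathcal P(s,c)$ then lies in the second set of $\mathcal P(s',c)$. We claim that
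\begin{equation}\label{eqLength}
|I|>|J|\quad\Longrightarrow\quad\rho(I)\leq\rho(J).
\end{equation}
Write $J=[s,s']$ and $I=[s+\sigma-\eta,s'+\sigma+\eta]$, where $0<\eta<\delta$ and $|\sigma|\leq2\delta$, and take $c=-4\delta$. If the image of $g\in G$ is sufficiently close to $\exp(\sigma\xi)$, compactness gives
\[
\mathcal P(s+\sigma-\eta,c+\sigma+\eta)\subset g\mathcal P(s,c)\subset g\mathcal P(s',c)\subset\mathcal P(s'+\sigma+\eta,c+\sigma-\eta).
\]
Since $g$ acts on $X$ by a homeomorphism, the middle inclusion induces a map of rank $\rho(J)$. This proves~\eqref{eqLength}.

Suppose that $\rho$ is not identically zero, and let $a\in(0,\delta]$ be the supremum of the lengths of intervals with $\rho>0$. By~\eqref{eqLength} and integrality, there are $\eta\in(0,a/4)$ and $N\geq1$ such that $\rho(I)=N$ whenever $a-4\eta<|I|<a$. Choose $s_0<s_1<s_2<s_3$ in $[-\delta,\delta]$ with consecutive gaps $2\eta$, $a-3\eta$ and $2\eta$. The Frobenius rank inequality states that
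\[
\rho([s_0,s_2])+\rho([s_1,s_3])\leq\rho([s_1,s_2])+\rho([s_0,s_3]).
\]
Here it reads $2N\leq N$, a contradiction. Thus $\rho\equiv0$, and $E_0=\varinjlim_{s<0}E_s=0$.

As $\delta\to0$, the sets $U$ of the pairs $\mathcal P(0,-\delta)$ form a neighborhood basis of $y$, with $V=U\cap\{\varphi<0\}$. Sheaf and singular cohomology agree on open subsets of an ANR. Hence $(R\Gamma_{\{\varphi\geq0\}}\mathcal F)_y=0$, and the sheaves $R^j\Theta_*\K$ are locally constant.

Their stalks are the groups $\check H^j(\Theta^{-1}(y);\K)$. Restriction between the preimages of two concentric coordinate balls is an isomorphism, and it has finite rank by (F1), so the stalks are finite-dimensional. Finally, let $n=\dim Y$. A locally constant sheaf has local cohomology at a point only in degree $n$, so the Leray spectral sequence gives
\[
H^n\bigl(X,X\setminus\Theta^{-1}(y);\K\bigr)\cong\check H^0(\Theta^{-1}(y);\K)\neq0 .
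\]
By (F2), $n\leq m$.
\end{proof}

\begin{cor}\label{corMEF}
Let a group act by homeomorphisms on a compact connected ANR of dimension $m<\infty$. Then every minimal equicontinuous factor is a homogeneous space of a compact Lie group, and has dimension at most $m$.
\end{cor}

\begin{proof}
Let $X\to Y$ be such a factor. The closure $L$ of the acting group in the homeomorphism group of $Y$ is compact, metrizable and transitive. By the Peter--Weyl theorem, there are decreasing closed normal subgroups $N_i$, with trivial intersection, such that each $L/N_i$ is a Lie group. The orbit spaces $Y_i=Y/N_i$ are connected homogeneous manifolds, and $Y$ is their inverse limit.

By Theorem~\ref{thmGroups}, $\dim Y_i\leq m$. The dimensions are thus constant from some index $i_0$ on, and the maps $Y_i\to Y_{i_0}$ are finite coverings. Their degrees are bounded by the number of components of a fiber of $X\to Y_{i_0}$, which is finite by the same theorem. So the sequence stabilizes, and $Y=Y_i$ for large $i$.
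\end{proof}

\section{\label{secExamples}Examples and the role of the hypotheses}

Minimal linear flows on $\T^m$ attain the bounds of Corollary~\ref{corCount} and Theorem~\ref{thmAttractor}(i). A normally attracting torus $\T^{n-1}\subset\R^n$ attains the bound of Theorem~\ref{thmAttractor}(iii). The following standard constructions show the limits of the results.

\paragraph{Continuous eigenfunctions need not be smooth}
We adapt a construction of Furstenberg \cite{Furstenberg61}. Let $\alpha$ be a Liouville number, and choose integers $p_j$ and increasing integers $q_j\geq j^2$ with $|p_j-q_j\alpha|\leq q_j^{-j}$. The function
\[
u(\theta_1,\theta_2)=\sum_{j\geq1}j^{-2}\cos2\pi(p_j\theta_1-q_j\theta_2)
\]
is continuous and does not have a square-integrable gradient, while $f=(\partial_1+\alpha\partial_2)u$ is smooth. Choose $\beta$ such that $1,\alpha,\beta$ are independent. The smooth, volume-preserving vector field $\partial_1+\alpha\partial_2+(\beta+f)\partial_3$ on $\T^3$ is conjugate to a minimal linear flow by $\theta_3\mapsto\theta_3-u$. It therefore has pure point spectrum with continuous eigenfunctions, but the eigenfunction $e^{2\pi\ii(\theta_3-u)}$ is not $C^1$.

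\paragraph{Continuity cannot be dropped}
There are smooth area-preserving diffeomorphisms of $\T^2$ that are measurably isomorphic to ergodic translations of tori of any dimension \cite{AnosovKatok70}. Their suspensions are smooth ergodic flows on closed 3-manifolds with pure point spectrum and arbitrarily many basic frequencies.

\paragraph{Attraction cannot be dropped}
For $l\geq2$, code an orbit of a minimal rotation of $\T^{l-1}$ by its visits to a small ball, choosing an orbit that avoids the boundary. Any two distinct points have an iterate with one inside the ball and the other outside its closure, so the resulting subshift has the rotation as a factor. Embed this subshift in a horseshoe and suspend. The result is a one-dimensional compact invariant set of a smooth flow on a 3-manifold, carrying $l$ unimodular eigenfunctions with independent frequencies.

\paragraph{The remaining hypotheses}
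Translation on $\R$ has eigenfunctions of every frequency, so forward boundedness cannot be omitted from Corollary~\ref{corCount}. The curves of \cite{CannonThurston07} are equivariant under a discrete subgroup of $\mathrm{PSL}_2(\mathbb{C})$ acting minimally on the sphere, so density in Theorem~\ref{thmGroups} cannot be replaced by minimality. Finally, the phase map of a Denjoy homeomorphism of the circle has both points and intervals as fibers. A phase map therefore need not be a fiber bundle.

\section{\label{secConclusions}Concluding remarks}

On compact manifolds and on attractors, the number of independent frequencies carried by continuous eigenfunctions without zeros is a lower bound for the topological dimension. On manifolds, the level sets of these eigenfunctions also behave homologically like the fibers of a smooth bundle, however irregular they may be as sets.

Our arguments are homological, and we have not been able to remove residual finiteness from Theorem~\ref{thmRigidity}(ii). The proof shows that a counterexample would have dimension at least four, and that the kernel of $\pi_1(M)\to\Z^m$ would be a nontrivial perfect group contained in every subgroup of finite index. The obstacle is Step~3 of Lemma~\ref{lemmaLens}: over a general group ring, the size of a nilpotent matrix does not bound its order of nilpotency. For the same reason, we do not know whether Theorem~\ref{thmFibration}(i) holds with homotopy groups in place of homology.

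\appendix

\section{Proof of Lemma~\ref{lemmaPoly}}

Embed $X$ as a closed subset of a normed space, and let $\varrho$ be a retraction of an open neighborhood onto $X$. Choose $\delta>0$ such that the $\delta$-neighborhoods of $C$ and $D$ lie in $\varrho^{-1}(U)$ and $\varrho^{-1}(V)$, respectively. Cover $C$ by finitely many nonempty relatively open sets of diameter less than $\delta$, with no point in more than $\dim C+1$ of them.

Let $P$ be the nerve of this cover, and let $P_0$ consist of the simplices whose sets have a common point in $D$. A partition of unity defines $r:(C,D)\to(P,P_0)$. Let $s_0$ be affine on simplices and send each vertex to a point of the corresponding set. If $x$ belongs to all the sets spanning a simplex, then $s_0$ maps that simplex into the open $\delta$-ball about $x$. Hence $s=\varrho s_0$ maps $(P,P_0)$ into $(U,V)$, and
\[
(x,\tau)\mapsto\varrho\bigl((1-\tau)x+\tau s_0r(x)\bigr)
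\]
is the required homotopy. Since $P$ is an ANR, $r$ extends to a neighborhood of $C$. On a smaller neighborhood, the segments in the last formula remain in $\varrho^{-1}(U)$, which extends the homotopy. \qed

\begin{thebibliography}{99}

\bibitem{AnosovKatok70} D.~V. Anosov, A.~B. Katok, New examples in smooth ergodic theory. Ergodic diffeomorphisms, Trans. Moscow Math. Soc. 23 (1970) 1--35.

\bibitem{Arnoux88} P.~Arnoux, Un exemple de semi-conjugaison entre un \'echange d'intervalles et une translation sur le tore, Bull. Soc. Math. France 116 (1988) 489--500.

\bibitem{AschenbrennerEtAl15} M.~Aschenbrenner, S.~Friedl, H.~Wilton, 3-Manifold Groups, European Mathematical Society, 2015.

\bibitem{Athanassopoulos07} K.~Athanassopoulos, Asymptotically stable one-dimensional compact minimal sets, Topol. Methods Nonlinear Anal. 30 (2007).

\bibitem{BieriGroves84} R.~Bieri, J.~R.~J. Groves, The geometry of the set of characters induced by valuations, J. Reine Angew. Math. 347 (1984) 168--195.

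\bibitem{BrowderLevine66} W.~Browder, J.~Levine, Fibering manifolds over a circle, Comment. Math. Helv. 40 (1966) 153--160.

\bibitem{CannonThurston07} J.~W. Cannon, W.~P. Thurston, Group invariant Peano curves, Geom. Topol. 11 (2007) 1315--1355.

\bibitem{ChazalEtAl16} F.~Chazal, V.~de Silva, M.~Glisse, S.~Oudot, The Structure and Stability of Persistence Modules, Springer, 2016.

\bibitem{Das23} S.~Das, Smooth Koopman eigenfunctions, arXiv:2311.00532.

\bibitem{DasGiannakis19} S.~Das, D.~Giannakis, Delay-coordinate maps and the spectra of Koopman operators, J. Stat. Phys. 175 (2019) 1107--1145.

\bibitem{Dold80} A.~Dold, Lectures on Algebraic Topology, 2nd ed., Springer, 1980.

\bibitem{DwyerFried87} W.~G. Dwyer, D.~Fried, Homology of free abelian covers, I, Bull. London Math. Soc. 19 (1987) 350--352.

\bibitem{Edeko} N.~Edeko, On equicontinuous factors of flows on locally path-connected compact spaces, Ergodic Theory Dynam. Systems (preprint version 2019).

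\bibitem{Fried82} D.~Fried, The geometry of cross sections to flows, Topology 21 (1982) 353--371.

\bibitem{FriedlVidussi13} S.~Friedl, S.~Vidussi, A vanishing theorem for twisted Alexander polynomials with applications to symplectic 4-manifolds, J. Eur. Math. Soc. 15 (2013) 2027--2041.

\bibitem{Furstenberg61} H.~Furstenberg, Strict ergodicity and transformation of the torus, Amer. J. Math. 83 (1961) 573--601.

\bibitem{Giannakis19} D.~Giannakis, Data-driven spectral decomposition and forecasting of ergodic dynamical systems, Appl. Comput. Harmon. Anal. 47 (2019) 338--396; arXiv:1507.02338.

\bibitem{GuntherSegal93} B.~G\"unther, J.~Segal, Every attractor of a flow on a manifold has the shape of a finite polyhedron, Proc. Amer. Math. Soc. 119 (1993) 321--329.

\bibitem{HauserJager19} T.~Hauser, T.~J\"ager, Monotonicity of maximal equicontinuous factors and an application to toral flows, Proc. Amer. Math. Soc. 147 (2019) 4539--4554.

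\bibitem{Hu65} S.-T. Hu, Theory of Retracts, Wayne State University Press, 1965.

\bibitem{KashiwaraSchapira90} M.~Kashiwara, P.~Schapira, Sheaves on Manifolds, Springer, 1990.

\bibitem{Luck10} W.~L\"uck, Survey on aspherical manifolds, in: European Congress of Mathematics (Amsterdam, 2008), European Mathematical Society, 2010, pp.~53--82.

\bibitem{McDuffSegal76} D.~McDuff, G.~Segal, Homology fibrations and the ``group-completion'' theorem, Invent. Math. 31 (1976) 279--284.

\bibitem{Mezic05} I.~Mezi\'c, Spectral properties of dynamical systems, model reduction and decompositions, Nonlinear Dynam. 41 (2005) 309--325.

\bibitem{Schwartzman57} S.~Schwartzman, Asymptotic cycles, Ann. of Math. 66 (1957) 270--284.

\bibitem{Walsh75} J.~J. Walsh, Monotone and open mappings on manifolds. I, Trans. Amer. Math. Soc. 209 (1975) 419--432.

\end{thebibliography}

\end{document}
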